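# Optimal Online Generalized Linear Regression without Curvature and Its Application to Heteroscedastic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online generalized linear regression with adversarial features and stochastic labels, assuming only that the link function is monotone and Lipschitz. The link may be flat on intervals, very steep, and unknown. We give an algorithm with $\tilde O(d^2)$ amortized time per round and square-loss regret $\tilde O(\sqrt{d\Lambda}+d)$. Here $d$ is the dimension, $\Lambda$ is the unknown total noise variance over $T$ rounds, and the Lipschitz constant enters only through logarithms. Under the hypergraph planted clique conjecture, no polynomial-time algorithm improves this rate by a polynomial factor, even for a known link, where exponential time gives $\tilde O(d)$. For absolute error we obtain the minimax rate $\tilde O(\sqrt{d\Lambda}+d)$ for a known link, and $\tilde O(d^{1/3}T^{2/3})$, which is minimax in $T$, for an unknown link. Under the same conjecture, we also determine the best polynomial-time regret of generalized linear bandits with a constant number of arms. It is $d^{1/3}T^{2/3}$ up to subpolynomial factors, although exponential time gives $\tilde O(\sqrt{dT})$ for a known link.

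## 1 Introduction

Generalized linear models are the standard first step beyond linear prediction in online learning and bandits. In round $t$ the learner sees a feature vector $x_t\in\mathbb R^d$, predicts $\hat y_t$, and receives a noisy label with mean $\phi(\langle x_t,\mu^*\rangle)$, where $\phi$ is a nondecreasing link function.

Zhao et al. (2022) analyzed follow-the-regularized-leader for this problem under the curvature condition $0<\kappa\le\phi'\le K$. For noise level $\sigma$, their result bounds the cumulative squared prediction error with leading term $(K/\kappa)\sigma^2d\log T$. Their heteroscedastic bandit bound has the same factor $K/\kappa$. This factor is infinite for the ReLU and for clipped links, and it is exponential in $\|\mu^*\|$ for the sigmoid.

Statistically the factor is unnecessary. For every known bounded Lipschitz link, exponential weights over a net has square-loss regret $\tilde O(d)$ (Cesa-Bianchi and Lugosi, 2006), but it takes exponential time. The efficient methods that avoid $\kappa$ descend from the Isotron and GLM-tron. They pay polynomially in $K$, and their guarantees for absolute error and bandit regret grow as $T^{3/4}$ or faster. This leaves a basic question: *what is the best regret attainable in polynomial time when the link has no curvature, or is not even known?*

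### 1.1 Our Contributions

The table omits logarithmic factors. The earlier bounds come from online GLM-tron with a known link (Foster and Rakhlin, 2020). "Conditional" refers to the hypergraph planted clique conjecture.

| Problem | Link | Earlier | This paper | Optimality |
|---|---|---|---|---|
| Square loss | known or unknown | $K\sqrt T$ | $\sqrt{d\Lambda}+d$ | tight in polynomial time, conditional |
| Absolute error | known | $K^{1/2}T^{3/4}$ | $\sqrt{d\Lambda}+d$ | minimax |
| Absolute error | unknown | | $d^{1/3}T^{2/3}$ | minimax in $T$ |
| Two-armed bandits | known or unknown | $K^{1/2}T^{3/4}$ | $d^{1/3}T^{2/3}$ | tight in polynomial time, conditional |

- **Upper bounds.** Our regression algorithms take $\tilde O(d^2)$ amortized time per round. They need no lower bound on $\phi'$, depend polylogarithmically on $K$, and are not told the variances. To our knowledge, no earlier polynomial-time method attains these guarantees, even for i.i.d. features from an arbitrary distribution.
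- **Lower bounds.** We show, conditionally, that logarithmic square-loss regret cannot be achieved efficiently for general monotone links. In particular, the factor $1/\kappa$ cannot be replaced by a power of $\log(1/\kappa)$.
- **Bandits.** We give a variance-dependent regret bound for an unknown link. Its worst case matches a conditional lower bound that holds even for a known link.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_H=\sqrt{x^\top Hx}$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, and $\tilde O$ also hides powers of $\iota:=\log(2KT)$. Running time counts arithmetic operations and evaluations of a known link.

## 2 Related Work

**Links with curvature.** A lower bound on $\phi'$ has been standard in generalized linear bandits since Filippi et al. (2010). Under the logistic loss, improper prediction avoids the dependence on $\kappa$ (Foster et al., 2018; Agarwal et al., 2022; Di Gennaro et al., 2026). These results use the match between the sigmoid and the Bernoulli likelihood. Variance-dependent bandit bounds are known for linear rewards (Zhao et al., 2023; He and Gu, 2025), self-concordant links (Kim et al., 2026), and classes of bounded eluder dimension (Jia et al., 2024).

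**General monotone links.** Kalai and Sastry (2009) introduced the Isotron for an unknown link and asked for an online counterpart. Rakhlin et al. (2015) proved online learnability nonconstructively. From $T$ i.i.d. samples, Kakade et al. (2011) obtained squared error $O(K/\sqrt T)$ for a known link and $\tilde O((dK^2/T)^{1/3})$ for an unknown one.

Calibration and omniprediction give another approach (Gollakota et al., 2023; Hu et al., 2025; Okoroafor et al., 2025), including $\sqrt T$ regret for matching losses. Converting such a bound to squared error again costs a factor $K$. These bounds can be dimension-free and remain preferable for square loss when $K\ll\sqrt d$. Nonconvex least squares attains the error rate $T^{-1/3}$ in fixed dimension (Balabdaoui et al., 2019).

**Noisy halfspaces.** For batch classification, polynomial-time algorithms with logarithmic dependence on the margin were given by Blum et al. (1998), Diakonikolas et al. (2019) and Chen et al. (2020). Diakonikolas et al. (2023) proved a statistical-query lower bound using a halfspace of small mass. That idea motivates our reductions.

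**Techniques.** Our basic update modifies the online Newton step (Hazan et al., 2007) by discarding old terms, as the cutting-plane methods of Atkinson and Vaidya (1995) and Vaidya (1996) discard constraints. Dividing a gradient by the current margin appears in Chen et al. (2020) and Chandrasekaran et al. (2024). Our forecasting rule follows Foster (1999), Vovk et al. (2005) and Gupta et al. (2022). Testing residuals against the inverse link is due to Kalai and Sastry (2009), and online calibration against thresholds is used by Okoroafor et al. (2025).

## 3 Preliminaries

### 3.1 Problem Setup

The learner knows $T\ge2$ and $K\ge1$. A link $\phi$ and a vector $\mu^*$ with $\|\mu^*\|\le1$ are fixed in advance. In each round the environment, which may see the entire past and the learner's state, chooses $x_t$ with $\|x_t\|\le1$. The learner outputs a possibly random $\hat y_t\in[0,1]$ and observes $y_t$. The environment may also skip a round, which is then omitted from all sums.

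**Assumption 3.1.** The link $\phi:\mathbb R\to[0,1]$ is nondecreasing and $K$-Lipschitz.

Other bounds on $\|x_t\|$ and $\|\mu^*\|$ are absorbed into $K$ by rescaling.

**Condition 3.2 (Heteroscedastic noise).** The label lies in $[0,1]$. Given everything up to and including $\hat y_t$, it has mean $p_t=\phi(\langle x_t,\mu^*\rangle)$ and variance $\sigma_t^2$.

**Loss and regret.** Put $e_t=p_t-\hat y_t$ and
$$\Lambda=\mathbb E\sum_t\sigma_t^2,\qquad \mathcal R_1=\mathbb E\sum_t|e_t|,\qquad \mathcal R_2=\mathbb E\sum_te_t^2\le\mathcal R_1 .$$
The quantity $\mathcal R_2$ is the expected square-loss regret against the true model, since
$$\mathbb E\sum_t(y_t-\hat y_t)^2=\Lambda+\mathcal R_2. \tag{1}$$

## 4 Optimal Online Generalized Linear Regression without Curvature

Both regression algorithms use one subroutine. It is a Newton step that forgets a rank-one term once the iterate has moved far in the direction of that term. Let
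$$\nu=1+257(d+1)\log(1+36K^2T^3)\lesssim d\iota .$$

> **Algorithm 1: Forgetful Newton Step, FNS$(R)$**
>
> **State.** A vector $w=0$, an empty list of pairs $(c,o)$, a step size $\eta=1/8$, and a counter $V=0$. At all times $H=R^{-2}I+\sum_{(c,o)\text{ listed}}cc^\top$.
>
> **Query$(a)$.** Return $u=\langle a,w\rangle$ and $s=\|a\|_{H^{-1}}$.
>
> **Update$(a,\beta,h)$**, for $a\ne0$, $|\beta|\le2$ and $0\le h\le4$. Let $s$ be given by Query$(a)$.
> 1. With probability $2\eta h$, add $(c,\langle c,w\rangle)$ to the list, where $c=a/(16s)$.
> 2. Set $w\leftarrow w+\eta\beta H^{-1}a/s$, using the current $H$.
> 3. Delete every pair with $|\langle c,w\rangle-o|>1$.
> 4. Add $\beta^2$ to $V$. If $\eta^2V\ge\nu$, halve $\eta$ and reset $w$, the list and $V$.

### 4.1 Regret Upper Bound for a Known Link

> **Algorithm 2: Two-point prediction**
>
> Run FNS$(1)$ in $\mathbb R^d$. In round $t$:
> 1. Let $(u,s)=\mathrm{Query}(x_t)$ and $\omega=\phi(u+s)-\phi(u-s)$.
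> 2. Predict $\hat y_t=\frac12(\phi(u+s)+\phi(u-s))$.
> 3. If $x_t\neq0$, call $\mathrm{Update}(x_t,\ y_t-\hat y_t,\ \omega\mathbf 1\{\omega\ge1/T\})$.

**Theorem 4.1 (Known link).** Algorithm 2 takes $O(d^2\iota)$ amortized time per round and satisfies
$$\mathcal R_2\le\mathcal R_1\lesssim\sqrt{d\iota\Lambda}+d\iota .$$

### 4.2 Extension to an Unknown Link

An unknown link can have very different slopes at different heights. We therefore run one copy of FNS for each dyadic range of predictions.

Let $D=\lceil\log_2T\rceil$ and $\mathcal Z=\{j2^{-D}:0\le j<2^D\}$. The *nodes* are the dyadic intervals $I=[z_I,z_I+\ell_I)\subseteq[0,1)$ with $\ell_I\ge2^{-D}$. They form a binary tree. Each internal node runs FNS$(6KT)$ in $\mathbb R^{d+1}$. In round $t$, its query at $a_t=(x_t,1)$ gives $(u_I,s_I)$, and we put
$$S_I=\max\{2,s_I,|u_I|\}.$$

An internal node is *open* if $S_I=2$. All other nodes, including the leaves, are *closed*. A node is *active* if all its proper ancestors are open. Define
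$$\chi^1_{I,t}=u_I/S_I,\quad \chi^2_{I,t}=1/S_I\quad\text{for active internal }I,\qquad \chi^3_{I,t}=1\quad\text{for active closed }I,$$
and let these weights be zero otherwise.

An *account* is a tuple $\alpha=(I,J,i,\lambda)$, where $J\subseteq I$ are nodes, $i\in\{1,2,3\}$ and $\lambda\in\{\pm2^{-1},\dots,\pm2^{-D}\}$. It has wealth $W_\alpha$, initially $1$. In round $t$ its stake on the prediction $z$ is $g_\alpha(z)=\lambda\chi^i_{I,t}\mathbf 1\{z\in J\}$.

> **Algorithm 3: Calibrated Newton Tree**
>
> In round $t$, let $b(z)=\sum_\alpha W_\alpha g_\alpha(z)/\sum_\alpha W_\alpha$.
> 1. If $b(0)\le0$, predict $0$. Otherwise, if $b(\max\mathcal Z)\ge0$, predict $\max\mathcal Z$. Otherwise, find by bisection adjacent grid points $z<z'$ with $b(z)>0\ge b(z')$, and draw $\hat y_t\in\{z,z'\}$ so that $\mathbb E\,b(\hat y_t)=0$.
> 2. Observe $y_t$ and multiply each $W_\alpha$ by $1+g_\alpha(\hat y_t)(y_t-\hat y_t)$.
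> 3. At each active internal node $I\ni\hat y_t$, call $\mathrm{Update}\big(a_t,\ (y_t-\hat y_t-\rho\ell_I)s_I/S_I,\ h\big)$, where
> $$(\rho,h)=\begin{cases}(0,0)&\text{if } I\text{ is open},\\ (\operatorname{sign}u_I,\,0)&\text{if } I\text{ is closed and }|u_I|>s_I,\\ (0,\,4\ell_I)&\text{if } I\text{ is closed and }|u_I|\le s_I.\end{cases}$$

**Theorem 4.2 (Unknown link).** Let $d'=d\iota^5$. Algorithm 3 takes $\tilde O(d^2)$ amortized time per round and satisfies
$$\mathcal R_2\lesssim\sqrt{d'\Lambda}+d',\qquad \mathcal R_1\lesssim(d'\Lambda T)^{1/3}+\sqrt{d'T}.$$
Moreover, for every $\epsilon\in(0,1]$,
$$\mathcal M(\epsilon):=\mathbb E\sum_t|e_t|\mathbf 1\{|e_t|>\epsilon\}\lesssim\sqrt{d'\Lambda/\epsilon}+d'/\epsilon. \tag{2}$$

**Remark 4.3.** For i.i.d. data, average the $T$ predictors and apply Jensen's inequality. For every feature distribution, this gives expected absolute error $\tilde O(\sqrt{d/T})$ with a known link and $\tilde O((d/T)^{1/3})$ with an unknown one.

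The bounds also cover general losses on binary labels. For any loss with values in $[0,1]$, acting optimally for $\mathrm{Bernoulli}(\hat y_t)$ has conditional excess loss at most $2|e_t|$. Thus $2\mathcal R_1$ bounds the stochastic regret for all such losses at once.

### 4.3 Proof Outline of Theorems 4.1 and 4.2

Complete proofs are in Appendix A.

#### 4.3.1 The gain from forgetting

**Lemma 4.4.** Run FNS$(R)$ in dimension at most $d+1$ for at most $T$ adaptively chosen updates. Suppose that $R\|a\|/s\le6KT$ whenever $h>0$. Fix $w^*$ with $\|w^*\|\le R$, and let $v=(\langle a,w^*\rangle-u)/s$ at each update. Then
$$\mathbb E\sum\Big[\beta v+h\Big(1-\frac{|v|}4\Big)\Big]\le32\nu+8\sqrt{\nu\,\mathbb E\sum\beta^2}.$$
An update takes $O(d\nu)$ amortized time.

The usual Newton analysis charges for a new rank-one term in proportion to $v^2$, and paying this charge requires curvature. Here the charge is linear in $|v|$ and comes with a constant credit. Monotonicity of $\phi$ is enough to pay a linear charge, which proves Theorem 4.1.

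#### 4.3.2 Bounding the error at one node

For the analysis of Algorithm 3, redefine $\phi$ outside $[-1,1]$ by continuing it with slope $1$. This leaves $p_t$ unchanged. Let $\theta(z)=\min\{r:\phi(r)=z\}$. Then
$$|\theta|\le3\ \text{ on }[-1,2],\qquad \theta(z')-\theta(z)\ge(z'-z)/K\ \text{ for }z<z'. \tag{3}$$

For a node $I$, let $\Delta_I=\theta(z_I+2\ell_I)-\theta(z_I-\ell_I)$. Let $\Psi_I$ be the affine map that sends $\theta(z_I-\ell_I)$ to $-1$ and $\theta(z_I+2\ell_I)$ to $1$. Define
$$u^*_{I,t}=\Psi_I(\langle x_t,\mu^*\rangle),\qquad \vartheta_I=\Psi_I\circ\theta,\qquad G_{I,t}=e_t\big(u^*_{I,t}-\vartheta_I(\hat y_t)\big).$$
Monotonicity gives $G_{I,t}\ge0$, and $\vartheta_I$ is increasing from $I$ into $[-1,1]$. Finally, put
$$V_I=\mathbb E\sum_t\mathbf 1\{\hat y_t\in I\}(y_t-\hat y_t)^2,\qquad B_I=\iota\sqrt{dV_I}+d\iota^2 .$$

**Lemma 4.5 (Calibration).** For each node $I$, each $i$, and each fixed nondecreasing $f:I\to[-1,1]$,
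$$\Big|\mathbb E\sum_{t:\hat y_t\in I}\chi^i_{I,t}f(\hat y_t)e_t\Big|\lesssim B_I .$$

Suppose $I$ is active and contains $\hat y_t$. We say that round $t$ *passes* $I$ if $I$ is open, and *stops at* $I$ if $I$ is closed. Each round stops at exactly one node and passes all proper ancestors of that node.

**Lemma 4.6 (One node).** Let $I'$ be the parent of $I$, with $I'=I$ at the root. Then
$$\mathbb E\sum_{t\text{ passes }I}G_{I,t}\lesssim B_I,\qquad \mathbb E\sum_{t\text{ stops at }I}|e_t|\lesssim B_{I'} .$$

#### 4.3.3 Bounding the number of relevant nodes

Fix $\epsilon\in[1/T,1]$. Call $I=[z,z+\ell)$ *regular* if
$$\theta(z+\epsilon)-\theta(z+\ell)\ge\Delta_I\quad\text{and}\quad\theta(z)-\theta(z+\ell-\epsilon)\ge\Delta_I. \tag{4}$$

**Lemma 4.7 (Few irregular nodes).** There are $O(\iota/\epsilon)$ irregular nodes of each length. If $I$ is regular, $\hat y_t\in I$ and $|e_t|>\epsilon$, then $|e_t|\le G_{I,t}$.

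**Combining the lemmas.** A round with $|e_t|>\epsilon$ is charged to the first regular node it passes, or to its stopping node if it passes none. Only $\tilde O(1/\epsilon)$ nodes are ever charged. Summing Lemma 4.6 over them gives (2).

## 5 Lower Bounds

We first show that the absolute-error bounds are statistically optimal.

**Theorem 5.1.** The following hold for every algorithm.

(a) Let $d\le T$ and $0\le\Lambda_0\le T/4$. Let $\phi(z)$ be $\frac12+\sqrt d\,z$ clipped to $[0,1]$. Some instance with $\Lambda\le\Lambda_0$ has $\mathcal R_1\gtrsim\sqrt{d\Lambda_0}+d$.

(b) If the link is unknown, some instance with $d=K=1$ has $\mathcal R_1\gtrsim T^{2/3}$.

*Proof.* Show each of $m$ features $N$ times. Feature $i$ has labels in $\{c_i-\sigma,c_i+\sigma\}$ and mean $c_i\pm\Delta$, where $\Delta=\sigma/(4\sqrt N)$ and the signs are independent and uniform. Two laws of the interaction that differ in one sign have Kullback–Leibler divergence at most $3N(\Delta/\sigma)^2=3/16$. By Pinsker's inequality, their total variation distance is below $1/2$. Each round therefore has expected absolute error at least $\Delta/2$, and some choice of signs gives $\mathcal R_1\ge m\sigma\sqrt N/8$.

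For (a), use the $d$ coordinate vectors, with $N=\lfloor T/d\rfloor$, $c_i=1/2$, $\sigma^2=\Lambda_0/T$ and $\mu^*_i=\pm\Delta/\sqrt d$. This gives the first term. Noiseless labels with $\mu_i^*=\pm1/(2\sqrt d)$ give $\mathcal R_1\ge d/2$.

For (b), take $m=\lfloor T^{1/3}\rfloor$, $N=m^2$, $\sigma=1/4$, $\mu^*=1$, features $i/m$ and $c_i=\frac14+\frac i{2m}$. Linear interpolation of the means gives a nondecreasing $1$-Lipschitz link, and $\mathcal R_1\ge m^2/32$. ∎

For square loss the obstruction is computational. Under the *null law*, every $r$-subset $U$ of $\{1,\dots,n\}$ has an independent fair bit $y_U$. Under the *planted law*, we also draw a uniform $k$-subset $S$ and set $y_U=1$ for all $U\subseteq S$.

**Conjecture 5.2 (Planted clique of order $r$; see Luo and Zhang, 2020; Brennan and Bresler, 2020).** For every $c\in(0,1/2)$ and $k=\lfloor n^{1/2-c}\rfloor$, no randomized polynomial-time test distinguishes the two laws with both error probabilities tending to zero.

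The case $r=2$ is the ordinary planted clique conjecture. Our hard instances have binary labels and the known link
$$\phi_d(z)=\tfrac12+\tfrac12\min\{1,\max\{0,d^2z\}\}.$$

**Theorem 5.3.** Consider algorithms for the link $\phi_d$ that run in time polynomial in $d$ and $T$, and fix $\delta>0$.

(a) Assume Conjecture 5.2 for every $r$, and fix a rational $\gamma\in(0,1)$. No such algorithm guarantees $\mathcal R_2\le T^{-\delta}\sqrt{dT}$ for all large $T$ and $d=\lceil T^\gamma\rceil$.

(b) Assume it only for $r=2$. No such algorithm guarantees $\mathcal R_2\le d^{2-\delta}$ for all large $d$ and $T=d^4$.

In the reductions, $r$ and $\epsilon\in(0,1/2)$ are constants, and asymptotic notation refers to $n\to\infty$. Put
$$N=\binom nr,\qquad k=\lfloor n^{1/2-\epsilon/4}\rfloor,\qquad P=\binom kr\asymp N^{1/2-\epsilon/4},\qquad q=\lceil\sqrt n\rceil .$$

**Lemma 5.4.** Suppose a polynomial-time procedure reads bits $y_U$ adaptively, each at most once, and may mark a set just before reading its bit. Let $Q=o(P^2)$ be known. Suppose that under the planted law, with probability $1-o(1)$, it marks at most $Q$ sets, at least $P/2$ of which lie inside $S$. Then Conjecture 5.2 fails for $r$.

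*Proof.* Let $Z$ be the sum of $y_U-\frac12$ over the first $Q$ marked sets. Condition on $S$, taken to be empty under the null law. The contribution of the sets not inside $S$ is a martingale with second moment at most $Q/4$. Its absolute value is thus below $P/8$ with probability $1-o(1)$. Each set inside $S$ contributes $1/2$. Hence the test $Z>P/8$ succeeds. ∎

*Proof of Theorem 5.3.* **Embedding.** Let $d\ge q+1$ be polynomial in $n$, and let $M=\lfloor(d-1)/q\rfloor$. Place the input hypergraph at a uniformly random position among $M$ hypergraphs, and generate the others independently from the planted law. If the input is planted, all $M$ hypergraphs are i.i.d., with cliques $S_1,\dots,S_M$, and the input's position is independent of them.

Draw $\xi_1,\dots,\xi_n$ independently and uniformly from $\{\pm q^{-1/2}\}^q$, and put $w_j=\sum_{i\in S_j}\xi_i$. By Hoeffding's inequality,
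$$\big|\langle\xi_i,w_j\rangle-\mathbf 1\{i\in S_j\}\big|\le\frac1{4r}\quad\text{for all }i,j, \tag{5}$$
except with probability $2Mn\exp(-q/(32r^2k))$. This is superpolynomially small, so failure of (5) adds only $o(1)$ to any expected regret below.

Use $M$ blocks of $q$ coordinates and one final coordinate, padding with zeros. Let $\mu^*=(w_1,\dots,w_M,1)/d$. Let $x_{j,U}$ equal $\frac2d\sum_{i\in U}\xi_i$ in block $j$, equal $\frac2d(\frac34-r)$ in the final coordinate, and vanish elsewhere. These vectors have norm at most $1$ for large $n$, and the features do not depend on the cliques.

Under (5), $d^2\langle x_{j,U},\mu^*\rangle$ is at least $1$ if $U\subseteq S_j$ and at most $0$ otherwise. So $\phi_d(\langle x_{j,U},\mu^*\rangle)$ is exactly the mean of the corresponding bit.

**Reduction.** Suppose $T\ge MN$ and an algorithm guarantees $\mathcal R_2\le MN^{1/2-\epsilon}$. Present every $x_{j,U}$ once, labeled by its bit. Mark a set of the input hypergraph when the prediction is at least $3/4$.

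By symmetry, the expected squared error on a planted input is at most $N^{1/2-\epsilon}+o(1)=o(P)$. A marked set not inside the clique costs at least $1/16$, and so does an unmarked set inside it. By Markov's inequality, Lemma 5.4 applies with $Q=2P$, contradicting the conjecture.

**Parameters.** For (a), choose $r\ge1/\gamma$ and $\epsilon$ with $\epsilon+1/(2r)<\delta$. Set $T=\lceil N^{1/(1-\gamma)}\rceil$. Then $MN\le T$, $M\asymp dN^{-1/(2r)}$ and $\sqrt{dT}\asymp d\sqrt N$. Hence $T^{-\delta}\sqrt{dT}=o(MN^{1/2-\epsilon})$.

For (b), take $r=2$, $d=q+1$ and $4\epsilon<\delta$. Then $M=1$, $N\le d^4$ and $d^{2-\delta}=o(N^{1/2-\epsilon})$. ∎

**Remark 5.5.** Using only $4\Lambda$ noisy rounds shows that the term $\sqrt{d\Lambda}$ is tight in the same sense. The theorem also survives a small positive slope. Replacing $\phi_d(z)$ on $[-1,1]$ by $(1-2\kappa)\phi_d(z)+\kappa(1+z)$, with $\kappa=T^{-3}$, changes the law of the interaction by at most $2T^{-2}$ in total variation. So the conjecture rules out regret $d\cdot\mathrm{polylog}(KT/\kappa)$ in polynomial time.

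## 6 Application to Heteroscedastic Bandits

### 6.1 Problem Setup

In round $t$ the environment adaptively chooses a set $\mathcal D_t$ of at most $A$ vectors in the unit ball, together with a hidden number $\sigma_t$. The learner picks $x_t\in\mathcal D_t$. It receives a reward in $[0,1]$ with conditional mean $f^*(x_t)=\phi(\langle x_t,\mu^*\rangle)$ and variance at most $\sigma_t^2$.

The link is unknown. In this section $\Lambda$ denotes a known upper bound on $\mathbb E\sum_t\sigma_t^2$, and one may always take $\Lambda=T/4$. The regret is
$$\mathrm{Regret}(T)=\mathbb E\sum_t\Big[\max_{x\in\mathcal D_t}f^*(x)-f^*(x_t)\Big].$$

### 6.2 The Proposed Algorithm

Inserting a $\sqrt T$ square-loss bound into SquareCB (Foster and Rakhlin, 2020) gives only $T^{3/4}$. We instead use (2) at every scale, with layered elimination in the style of Auer (2002). Let
$$\epsilon_*=(A^2d\Lambda/T^2)^{1/3}+\sqrt{Ad/T},\qquad L=\max\{1,\lceil\log_2(1/\epsilon_*)\rceil\},$$
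and put $\epsilon_l=2^{-l}$ and $\pi_l=2^{l-L-1}$.

> **Algorithm 4: Layered elimination**
>
> Keep $L$ copies of Algorithm 3. In round $t$, set $\mathcal A_1=\mathcal D_t$.
> 1. For $l=1,\dots,L$, draw a prediction $\hat y_l(x)$ from copy $l$ for each $x\in\mathcal A_l$, without changing its state. Set $\mathcal A_{l+1}=\{x\in\mathcal A_l:\hat y_l(x)\ge\max_{\mathcal A_l}\hat y_l-2\epsilon_l\}$.
> 2. Independently choose $l_t=l$ with probability $\pi_l$ for each $l\le L$, and $l_t=L+1$ otherwise.
> 3. Play a uniform $x_t\in\mathcal A_{l_t}$. If $l_t\le L$, update copy $l_t$ using $x_t$, $\hat y_{l_t}(x_t)$ and the reward.

### 6.3 Theoretical Results

**Theorem 6.1.** Algorithm 4 takes $\tilde O(Ad^2)$ amortized time per round and satisfies
$$\mathrm{Regret}(T)=\tilde O\big((A^2d\Lambda T)^{1/3}+\sqrt{AdT}\big).$$

For constant $A$ and $d\le T$, this is at most $\tilde O(d^{1/3}T^{2/3})$.

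**Theorem 6.2.** Assume Conjecture 5.2 for every $r$. Fix $\delta>0$ and a rational $\gamma\in(0,1)$. For two arms and the known link $\phi_d$, no polynomial-time algorithm guarantees $\mathrm{Regret}(T)\le T^{-\delta}d^{1/3}T^{2/3}$ for all large $T$ and $d=\lceil T^\gamma\rceil$.

**Remark 6.3.** On the same instances, SquareCB with exponential weights over a net has regret $\tilde O(\sqrt{dT})$, so the gap is computational. The decision sets in the lower bound depend on the learner's past actions.

## 7 Conclusion and Future Work

Monotonicity alone allows efficient online regression with square-loss regret $\tilde O(\sqrt{d\Lambda}+d)$, whether or not the link is known. Under the hypergraph planted clique conjecture, this rate and the bandit rate $d^{1/3}T^{2/3}$ are optimal in polynomial time.

Our guarantees are in expectation and assume bounded labels. For absolute error with an unknown link, we do not know whether the factor $d^{1/3}$ is necessary. It is also open whether Theorem 6.2 holds for i.i.d. decision sets.

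## Appendix A: Proofs from Section 4

### A.1 Proof of Lemma 4.4

**The list is short.** Let $c_1,\dots,c_m$ be the vectors listed at some moment, in order of insertion. Put $M_i=R^{-2}I+\sum_{j\le i}c_jc_j^\top$. When $c_i$ was inserted, $c_1,\dots,c_{i-1}$ were on the list, so the matrix $H$ just before insertion satisfied $H\succeq M_{i-1}$. Thus
$$c_i^\top M_{i-1}^{-1}c_i\ge c_i^\top H^{-1}c_i=1/256.$$
The matrix determinant lemma and $R\|c_i\|\le6KT$ give
$$(1+1/256)^m\le\det(R^2M_m)\le(1+36K^2T^3)^{d+1}.$$
Hence $m\le\nu-1$.

Checking the list therefore costs $O(d\nu)$. Each pair is inserted once and deleted at most once, and each such change updates $H^{-1}$ in $O(d^2)$ time. This proves the time bound.

**One epoch.** Consider the updates between two resets, and track $\Phi=\|w-w^*\|_H^2$. It starts at a value of at most $1$. Step 2 changes it by
$$-2\eta\beta v+\eta^2\beta^2\|a\|_{H^{-1}}^2/s^2\le-2\eta\beta v+\eta^2\beta^2,$$
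because Step 1 can only increase $H$.

Inserting a pair $(c,o)$ raises $\Phi$ by $\zeta^2$, where $\zeta=\langle c,w^*\rangle-o=v/16$. Removing it at a time when $\langle c,w\rangle-o=\tau$ lowers $\Phi$ by $(\zeta-\tau)^2$. For the analysis, also remove the surviving pairs at the end of the epoch. Each pair then has net effect $2\zeta\tau-\tau^2$.

A listed vector satisfies $cc^\top\preceq H$, so one step moves $\langle c,w\rangle$ by at most $\eta|\beta|\le1$. Thus $|\tau|\le2$ for every pair, and $|\tau|>1$ for pairs deleted in Step 3. The net effect is at most $|v|/4-1$ for a deleted pair, and at most $|v|/4$ for each of the at most $\nu-1$ survivors.

Let $Y$ be the indicator of an insertion. Since $\Phi$ ends nonnegative,
$$\sum_{\text{epoch}}\Big[\beta v+\frac Y{2\eta}\Big(1-\frac{|v|}4\Big)\Big]\le\frac\nu{2\eta}+\frac\eta2\sum_{\text{epoch}}\beta^2\le\frac{2\nu}\eta. \tag{6}$$
The last step uses $\sum_{\text{epoch}}\beta^2\le\nu/\eta^2+4$.

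**All epochs.** Let $\eta_*$ be the step size of the last epoch. The right sides of (6) sum to at most $4\nu/\eta_*$. Either $\eta_*=1/8$, or the preceding epoch gives $4\eta_*^2\sum\beta^2\ge\nu$. The total is therefore at most $32\nu+8\sqrt{\nu\sum\beta^2}$.

All terms are bounded for fixed parameters, since $|v|\le\|w-w^*\|_H$. Given the state and the arguments of an update, $Y/(2\eta)$ has mean $h$. Taking expectations and applying Jensen's inequality completes the proof. ∎

### A.2 Proof of Theorem 4.1

Rounds with $x_t=0$ have no error. If $h>0$, then $1/T\le\omega\le2Ks$, so Lemma 4.4 applies with $w^*=\mu^*$. We have $p_t=\phi(u+sv)$, and $\beta v$ has conditional mean $e_tv$. We claim that
$$e_tv+h(1-|v|/4)\ge|e_t|/2-1/T.$$

If $|v|\ge1$, monotonicity gives $e_tv=|e_t||v|$ and $|e_t|\ge\omega/2\ge h/2$. The left side is then at least $|e_t||v|/2\ge|e_t|/2$.

If $|v|<1$, then $|e_t|\le\omega/2$. The left side is at least $-|e_t|+\frac34(\omega-1/T)\ge|e_t|/2-1/T$.

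Summing the claim and using (1) and $\mathcal R_2\le\mathcal R_1$, we get
$$\mathcal R_1/2-1\le32\nu+8\sqrt{\nu(\Lambda+\mathcal R_1)}.$$
Hence $\mathcal R_1\lesssim\sqrt{\nu\Lambda}+\nu$. ∎

### A.3 Proof of Lemma 4.5

In round $t$ the total wealth is multiplied by $1+b(\hat y_t)(y_t-\hat y_t)$, where $|b|\le1/2$. Given the past and $x_t$,
$$\mathbb E[b(\hat y_t)(p_t-\hat y_t)]\le2^{-D-1}.$$
This is immediate in the two endpoint cases of Step 1. In the third case, $\mathbb E\,b(\hat y_t)=0$ lets us replace $p_t$ by $z'$, and $|z'-\hat y_t|\le2^{-D}$.

Let $m$ be the number of accounts, which is polynomial in $T$. The expected final total wealth is at most $m(1+2^{-D-1})^T\le2m$. By Jensen's inequality, every account satisfies $\mathbb E\log W_\alpha\le L_0:=\log(2m)\lesssim\iota$.

Use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, with both signs of $\lambda$. For every node $J\subseteq I$ this gives
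$$\Big|\mathbb E\sum_{t:\hat y_t\in J}\chi^i_{I,t}e_t\Big|\le\min_{\lambda\in\{2^{-1},\dots,2^{-D}\}}\Big(\frac{L_0}\lambda+\lambda V_J\Big)\le3\sqrt{L_0V_J}+4L_0 .$$
The range of $\lambda$ suffices because $V_J\le T$.

A final segment of $I\cap\mathcal Z$ is covered exactly by at most $D+1$ disjoint nodes. By Cauchy–Schwarz, the corresponding sum is $O(\iota\sqrt{V_I}+\iota^2)$. On $I\cap\mathcal Z$, the function $f$ is a linear combination of indicators of final segments, with coefficients of total absolute value at most $3$. The lemma follows. ∎

### A.4 Proof of Lemma 4.6

Write $I=[z,z+\ell)$, take a round with $\hat y_t\in I$, and drop subscripts. There are three possibilities:

- If $u^*\ge1$, then $p\ge z+2\ell$, so $e\ge\ell$.
- If $u^*\le-1$, then $p\le z-\ell$, so $e\le-\ell$.
- If $|u^*|<1$, then $p\in[z-\ell,z+2\ell]$, so $|e|\le2\ell$.

Together with $G\ge0$ and $|\vartheta(\hat y)|\le1$, these imply
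$$G\ge\ell(|u^*|-1),\qquad |e|\le eu^*+4\ell=G+e\vartheta(\hat y)+4\ell. \tag{7}$$

Let $N_I$ be the expected number of rounds that stop at $I$. We show that
$$\mathbb E\sum_{t\text{ passes }I}G_{I,t}+\ell N_I\lesssim B_I. \tag{8}$$
No round passes a leaf, and a leaf has $\ell N_I\le1$. So assume $I$ is internal.

We can write $u^*=\langle a_t,w_I^*\rangle$ for a fixed vector $w_I^*$. By (3), $\|w_I^*\|\le8/\Delta_I\le8K/(3\ell)\le6KT$. Also, $h>0$ implies $s>2\ge\|a_t\|$. Thus Lemma 4.4 applies to this node. Averaged over the label, the summand in that lemma is
$$\frac{(e-\rho\ell)(u^*-u)}S+h\Big(1-\frac{|v|}4\Big)=\frac{e(\vartheta(\hat y)-u)}S+X,$$
where
$$X=\frac{G-\rho\ell(u^*-u)}S+h\Big(1-\frac{|v|}4\Big).$$

We bound $X$ in the three cases of Step 3, using (7).

- If $I$ is open, then $X=G/2$.
- If $I$ is closed and $|u|>s$, then $S=|u|>2$ and
$$X\ge\frac{\ell(|u^*|-1)-\ell|u^*|+\ell|u|}{|u|}\ge\frac\ell2 .$$
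- If $I$ is closed and $|u|\le s$, then $S=s>2$ and $|v|\le1+|u^*|/s$. Hence
$$X\ge\frac{\ell(|u^*|-1)}s+\ell\Big(3-\frac{|u^*|}s\Big)\ge\frac\ell2 .$$

Apply Lemma 4.5 with $(i,f)=(1,1)$ and with $(i,f)=(2,\vartheta_I)$. It shows that the terms $e(\vartheta(\hat y)-u)/S$ have expected sum $O(B_I)$ in absolute value. Since $\rho\ne0$ only in rounds that stop at $I$, we also have $\mathbb E\sum\beta^2\le2V_I+2\ell N_I$. Lemma 4.4 now gives
$$\frac12\mathbb E\sum_{t\text{ passes }I}G_{I,t}+\frac\ell2N_I\le O(B_I)+8\sqrt{2\nu\ell N_I}\le O(B_I)+\frac\ell4N_I+128\nu .$$
This proves (8), and with it the first claim.

At the root, the second claim follows from (8), since $|e_t|\le1=\ell$. At any other node, every round that stops at $I$ passes $I'$. Apply the second inequality of (7) to $I'$:
$$\mathbb E\sum_{t\text{ stops at }I}|e_t|\le\mathbb E\sum_{t\text{ passes }I'}G_{I',t}+\mathbb E\sum_{t:\hat y_t\in I}\chi^3_{I,t}\vartheta_{I'}(\hat y_t)e_t+8\ell N_I .$$
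Each term is $O(B_{I'})$, by (8), Lemma 4.5 and $B_I\le B_{I'}$. ∎

### A.5 Proof of Lemma 4.7

If $\ell>\epsilon/8$, there are fewer than $8/\epsilon$ nodes of length $\ell$. Otherwise, cover $[0,1)$ by $\lceil2/\epsilon\rceil$ windows $[b,b+\epsilon/2)$ with $b\in[0,1)$.

Fix one window and let $F(r)=\theta(b+\epsilon)-\theta(r)$. By (3), $F$ is decreasing on $[b-\ell,b+3\epsilon/4]$, with values in $[\epsilon/(4K),6]$. Suppose $z$ lies in the window and the first inequality of (4) fails. Then
$$F(z+2\ell)\le\theta(z+\epsilon)-\theta(z+\ell)<\Delta_I=F(z-\ell)-F(z+2\ell).$$
So $F$ falls by a factor of more than two across $[z-\ell,z+2\ell]$.

These enlarged intervals split into three families, each with disjoint interiors. The window therefore contains at most $3\log_2(24K/\epsilon)\lesssim\iota$ such values of $z$. The same argument applied to $r\mapsto-\theta(1-r)$ handles the second inequality of (4). This proves the count.

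Now let $I$ be regular and $\hat y_t\in I$. If $e_t>\epsilon$, then $\langle x_t,\mu^*\rangle>\theta(z+\epsilon)$ and $\theta(\hat y_t)\le\theta(z+\ell)$. If $e_t<-\epsilon$, then $\langle x_t,\mu^*\rangle<\theta(z+\ell-\epsilon)$ and $\theta(\hat y_t)\ge\theta(z)$. Since $\Psi_I$ has slope $2/\Delta_I$, (4) gives $G_{I,t}\ge2|e_t|$ in both cases. ∎

### A.6 Proof of Theorem 4.2

Fix $\epsilon\in[1/T,1]$. Let $\mathcal T$ be the set of nodes whose proper ancestors are all irregular. This set is deterministic and closed under taking parents. By Lemma 4.7, it has $O(\iota/\epsilon)$ nodes of each length.

Consider a round with $|e_t|>\epsilon$. If its stopping node is not in $\mathcal T$, that node has a regular proper ancestor. The largest such ancestor $I$ lies in $\mathcal T$, the round passes $I$, and $|e_t|\le G_{I,t}$. Lemma 4.6 therefore gives
$$\mathcal M(\epsilon)\lesssim\sum_{I\in\mathcal T}B_I.$$

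By (1), the values $V_I$ over all nodes of one length sum to $\Lambda+\mathcal R_2$. Applying Cauchy–Schwarz at each of the $D+1$ lengths, we obtain
$$\mathcal M(\epsilon)\lesssim\sqrt{d\iota^5(\Lambda+\mathcal R_2)/\epsilon}+d\iota^4/\epsilon. \tag{9}$$

Since $\mathcal R_2=\int_0^1\mathcal M(\epsilon)\,d\epsilon$ and $\mathcal M\le T$, integrating (9) gives $\mathcal R_2\lesssim\sqrt{d'(\Lambda+\mathcal R_2)}+d'$. Hence $\mathcal R_2\lesssim\sqrt{d'\Lambda}+d'$. Substituting this into (9) proves (2) for $\epsilon\ge1/T$. For smaller $\epsilon$, (2) follows from $\mathcal M\le T$.

For the absolute error, use $\mathcal R_1\le\epsilon T+\mathcal M(\epsilon)$ with $\epsilon=(d'\Lambda/T^2)^{1/3}+\sqrt{d'/T}$. If this value exceeds $1$, use $\mathcal R_1\le T$ instead.

For the running time, maintain the total wealth as a running sum. One evaluation of $b$ then involves $O(D)$ queries and $O(D^3)$ accounts. A round needs $O(D)$ evaluations and at most $D$ updates. Initialization costs $\tilde O(Td^2)$. ∎

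## Appendix B: Proofs from Section 6

### B.1 Proof of Theorem 6.1

If $\epsilon_*\ge1$ the bound is trivial, so assume $\epsilon_*<1$. In round $t$, let
$$E_{t,l}=\sum_{x\in\mathcal A_l}|\hat y_l(x)-f^*(x)|\,\mathbf 1\{|\hat y_l(x)-f^*(x)|>\epsilon_l\}.$$
Every prediction of copy $l$ has error at most $\epsilon_l+E_{t,l}$. This has two consequences.

First, every arm in $\mathcal A_{l+1}$ has mean within $4\epsilon_l+2E_{t,l}$ of the best mean in $\mathcal A_l$.

Second, if the best arm of $\mathcal A_l$ is eliminated, the predicted leader is ahead of it by more than $2\epsilon_l$. So the best mean falls by at most $2E_{t,l}$ from $\mathcal A_l$ to $\mathcal A_{l+1}$.

It follows that, for each $l\le L+1$, every arm in $\mathcal A_l$ has regret at most $8\epsilon_l+2\sum_{j\le L}E_{t,j}$. Since $\pi_l\epsilon_l=2^{-L-1}$,
$$\mathrm{Regret}(T)\le4(L+1)T2^{-L}+2\sum_{l\le L}\mathbb E\sum_tE_{t,l}.$$

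Whether copy $l$ is updated, and on which arm, does not depend on its own draws in that round. Its updates therefore follow the protocol of Section 3, with total variance at most $\pi_l\Lambda$. Each arm of $\mathcal A_l$ is used for an update with probability at least $\pi_l/A$. By (2),
$$\mathbb E\sum_tE_{t,l}\lesssim\frac A{\pi_l}\Big(\sqrt{d'\pi_l\Lambda/\epsilon_l}+d'/\epsilon_l\Big)\lesssim A\sqrt{d'\Lambda2^L}+Ad'2^L .$$

Finally, $L\lesssim\iota$ and $2^{-L}\asymp\epsilon_*$. Both $A\sqrt{d\Lambda/\epsilon_*}$ and $Ad/\epsilon_*$ are at most $T\epsilon_*$, so the regret is $\tilde O(T\epsilon_*)$. A round makes at most $AL$ predictions and one update, which gives the time bound. ∎

### B.2 Proof of Theorem 6.2

We use the notation and embedding of Section 5. Choose $r\ge1/\gamma$ and $\epsilon$ with $\epsilon+1/(2r)<\delta$, and set $T=\lceil N^{3/(2(1-\gamma))}\rceil$. Then $M\lceil N^{3/2}\rceil\le T$ and $d^{1/3}T^{2/3}\asymp dN$. The assumed guarantee would therefore give regret at most $MN^{1-\epsilon}$ for large $n$.

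Add a *safe arm* whose only nonzero coordinate is the final one, equal to $1/(2d)$. Its rewards are Bernoulli with mean $\phi_d(1/(2d^2))=3/4$.

Devote $\lceil N^{3/2}\rceil$ rounds to each hypergraph $j$, keeping its unread sets in a queue. In each round, offer the safe arm and $x_{j,U}$, where $U$ is at the head of the queue.

- If the learner plays $x_{j,U}$, mark $U$, return its bit as the reward, and remove it from the queue.
- Otherwise, move $U$ to the back of the queue.

When the queue is empty, and in any leftover rounds, offer only the safe arm. No bit is read twice, so given the cliques and (5), this is a valid bandit instance.

A marked set not inside the clique costs regret $1/4$. A set inside the clique that is never marked is declined at least $\lfloor\sqrt N\rfloor$ times, at a cost of $1/4$ each time.

By symmetry, the expected regret on a planted input is at most $N^{1-\epsilon}+o(1)$. The expected number of marked sets not inside its clique is thus $O(N^{1-\epsilon})$. The expected number of unmarked sets inside it is $O(N^{1/2-\epsilon})=o(P)$.

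Take $Q=P+\lceil N^{1-3\epsilon/4}\rceil$. Since $P^2\asymp N^{1-\epsilon/2}$, we have $Q=o(P^2)$. By Markov's inequality, the hypothesis of Lemma 5.4 holds, contradicting the conjecture. ∎
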